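# The price of oblivious sampling in pure exploration with low rank rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is lost in pure exploration with low rank rewards when the sampler may not see the rewards. For a given kernel of rank $d$ with $N$ arms, let $\sqrt{W/n}$ and $\sqrt{H/n}$ be the minimax simple regrets of oblivious and adaptive sampling for large $n$. We show that the largest possible ratio $W/H$ is $\Theta(\min\{d,N\})$ for stochastic kernels and $\widetilde\Theta(\min\{d,\ln^2N\})$ for fixed kernels. Every fixed kernel also satisfies $W=O(d^{4/3}H^{1/3})$, and this is tight up to constants throughout $\sqrt d\ln^6d\le H\le d^2$. The upper bounds follow from a duality between oblivious estimators and instances that are hard for adaptive samplers. The extremal fixed kernels are built from finite affine planes.

## 1 Introduction

In pure exploration (Bubeck et al., 2009), a sampler pulls one of $N$ arms in each of $n$ rounds, and a recommender then names one arm. The simple regret is the difference between the best mean reward and the mean reward of that arm.

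Liu, Nakamura, Hatano and Takimoto (2023) studied this problem for low rank rewards. The reward vector of round $t$ is $U_tv_t$, where the $N\times d$ kernel $U_t$ is observed and the random seed $v_t$ is hidden. The kernel is either fixed or stochastic. Their sampler is *oblivious*: it never sees a reward, as when a crowdsourcing platform assigns tasks whose outcomes are confidential. They give the upper bound $O(d\sqrt{\ln N/n})$, compare it with the bounds for adaptive samplers, and leave a gap between the two.

A comparison on the worst kernel says little about the cost of confidentiality. A classical optimal design is oblivious and already has regret $O(\sqrt{d\ln N/n})$ for large $n$, which is the adaptive rate in their comparison. A user, however, faces one known kernel. We therefore ask how much oblivious sampling can lose against the best adaptive sampler *for the same kernel*.

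Write $W/\varepsilon^2$ and $H/\varepsilon^2$ for the numbers of rounds that oblivious and adaptive samplers need to reach a small regret $\varepsilon$ on a given kernel. Section 2 gives the exact definitions. We call $W/H$ the price of oblivious sampling.

Feedback has two uses in this model. It shows which arms are promising, and it shows where the noise is. The second use matters because all noise comes from the seed, so the kernel limits how many arms can be noisy together. Our extremal kernel exploits both uses at once. Our upper bounds show that no kernel can gain substantially more from feedback, by any mechanism.

**Main contributions:**

- For every fixed or stochastic kernel, we construct an oblivious sampler with $W=O(\min\{d,N\}H)$. For stochastic kernels this is optimal up to a constant.
- For fixed kernels, we prove the further bounds $W=O(d^{4/3}H^{1/3})$ and $W=O(H\ln^2N)$.
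- We construct fixed kernels that attain these bounds. On one of them, a sampler that receives feedback only twice has $H=\widetilde O(\sqrt d)$. Every oblivious sampler, even a randomised one, has $W=\Omega(d^{3/2})$ on that kernel.

Table 1 summarises the results. They concern the leading term of the regret as $n\to\infty$ for each kernel.

*Table 1: The price $W/H$ of oblivious sampling. The ratio of simple regrets is its square root.*

| | Fixed kernel | Stochastic kernel |
|---|---|---|
| Earlier separation | about $\sqrt d$, with additive noise (Maiti et al., 2026) | |
| Upper bound for every kernel | $O(\min\{d,\ln^2N\})$ | $O(\min\{d,N\})$ |
| Attained by some kernel | $\widetilde\Omega(\min\{d,\ln^2N\})$ | $\Omega(\min\{d,N\})$ |

**Related Work:** The closest work is by Maiti, Xu and Jamieson (2026), on linear bandits with additive noise. They characterise fixed designs by a Gaussian width and give the first polynomial separation between adaptive and non-adaptive sampling. We borrow their idea of estimating the norms of several blocks before learning a direction in one block. On $\sqrt d$ orthogonal balls of dimension $\sqrt d$, this idea saves a factor of about $\sqrt d$ in rounds. To reach a factor of $d$ we use overlapping blocks and noise of unknown location.

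The fixed kernel model is also known as the linear bandit with parameter noise. Ezer et al. (2026) study its cumulative regret. Shamir (2015) showed that one extra coordinate can act as additive noise on all arms, and our construction uses this device.

Our duality lemma is in the tradition of Donoho and Liu (1991) and Juditsky and Nemirovski (2009). The choice of coordinates by a maximal determinant is due to Lewis (1979). Our norm estimator combines precision sampling (Andoni et al., 2011) with randomised telescoping sums (Rhee and Glynn, 2015).

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\Delta(N)$ for the probability vectors on $[N]$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $g$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants. We assume $N\ge2$.

### 2.1 Pure exploration in multi-armed bandits

In round $t=1,\dots,n$:

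1. The environment draws a kernel $U_t\in\mathbb R^{N\times d}$ and a seed $v_t\in\mathbb R^d$, and reveals $U_t$.
2. The sampler chooses $I_t\in[N]$.
3. The recommender observes $I_t$ and $y_t=(U_tv_t)(I_t)$.

The recommender then outputs $J_n\in[N]$. An *oblivious* sampler may use the revealed kernels and arbitrary private randomness. An *adaptive* sampler may also use past rewards.

### 2.2 Low rank structure

The kernels are i.i.d. from a known law with finite support. Its atoms are $U^\omega$, with probabilities $\pi_\omega>0$. A *fixed* kernel has one atom. For $a=(\omega,i)$, let $u_a$ be row $i$ of $U^\omega$. We assume that these rows span $\mathbb R^d$, since otherwise $d$ can be reduced. The rows of the mean kernel are $u_1,\dots,u_N$.

Rewards lie in $[-1,1]$, so the admissible seeds form the symmetric convex body
$$P=\{v:\ |\langle u_a,v\rangle|\le1\text{ for all }a\}.$$
The seeds are i.i.d. from an arbitrary unknown law $\mathcal D$ on $P$, independently of the kernels. With $\mu=\mathbb Ev_t$, the simple regret is
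$$r_n=\max_i\langle u_i,\mu\rangle-\langle u_{J_n},\mu\rangle .$$

Let $R_n^{\rm obl}$ and $R_n^{\rm ad}$ be the infima of $\sup_{\mathcal D}\mathbb Er_n$ over algorithms with oblivious and adaptive samplers, respectively. Define
$$W=\limsup_{n\to\infty}n(R_n^{\rm obl})^2,\qquad H=\liminf_{n\to\infty}n(R_n^{\rm ad})^2 .$$
Our lower bounds allow the algorithm to know $n$. Our oblivious samplers do not use $n$. Our adaptive samplers can be restarted on epochs of doubling length, at the cost of a constant factor.

## 3 Main Result

Section 3.1 gives an upper bound for all kernels, and Section 3.2 sharpens it for fixed kernels. Section 3.3 constructs kernels that attain the bounds. The remaining proofs are in the supplementary material.

### 3.1 Low rank reward with stochastic kernel

To compete with an arbitrary adaptive algorithm, we first describe families of seed laws that are hard for all such algorithms.

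A *test pair* $(f,\tau)$ consists of a probability density $f$ on $P$, bounded and bounded away from zero, and a bounded measurable map $\tau:P\to\mathbb R^m$. Put
$$T=\int_Pv\,\tau(v)^\top dv,\qquad t_a(y)=\mathbb E_f\Big[\frac{\tau(v)}{f(v)}\,\Big|\,\langle u_a,v\rangle=y\Big],$$
$$F_a=\mathbb E_f|t_a(\langle u_a,v\rangle)|^2,\qquad F=\sum_\omega\pi_\omega\max_iF_{(\omega,i)}.$$
Let $\mathcal H_a\subset L^2(P;\mathbb R^m)$ be the closed subspace of functions of $\langle u_a,v\rangle$. Conditional expectation is an orthogonal projection, so
$$F_a=\max_{\phi\in\mathcal H_a}\int_P\big(2\langle\tau,\phi\rangle-f|\phi|^2\big).\tag{1}$$
In particular, $F$ is convex in $(f,\tau)$.

Let $\mathcal T_m\subset\mathbb R^{d\times m}$ be the set of matrices $T$ of test pairs with $F\le1$. It has the following properties.

- It is convex, by (1).
- It is bounded, because $|T^\top u_a|\le\sqrt{F_a}\le\pi_\omega^{-1/2}$ and the $u_a$ span $\mathbb R^d$.
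- If $T\in\mathcal T_m$ and $B\in\mathbb R^{m\times m'}$ has $\|B\|\le1$, then $TB\in\mathcal T_{m'}$. To see this, replace $\tau$ by $B^\top\tau$.
- $\mathcal T_d$ contains an invertible matrix. Take $f$ uniform and $\tau$ a small multiple of $v$.

Averaging $(f,\tau)$ with $(f(-\cdot),-\tau(-\cdot))$ preserves $T$ and does not increase $F$. So every $T\in\mathcal T_m$ comes from a pair with $f$ even and $\tau$ odd. For such a pair and small $\theta\in\mathbb R^m$, the function $f+\langle\theta,\tau\rangle$ is the density of a seed law $\mathcal D_\theta$ with mean $T\theta$. The reward of row $a$ has likelihood ratio
$$1+\langle\theta,t_a(y)\rangle\tag{2}$$
with respect to its law under $\mathcal D_0$. Thus $T$ measures how the mean moves, and $F$ bounds the information in one round.

For $A\in\mathbb R^{m\times d}$, define
$$\beta(A)=\sup_{T\in\mathcal T_m}\operatorname{tr}(AT).$$
A *design* is a positive vector $\lambda$ with $\sum_i\lambda_{(\omega,i)}=\pi_\omega$ for every $\omega$. The first lemma turns the absence of hard families into an oblivious estimator.

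**Lemma 1.** *For every $A$ there are a design $\lambda$ and bounded measurable maps $\psi_a:\mathbb R\to\mathbb R^m$ such that, for every $v\in P$,*
$$\sum_a\lambda_a\psi_a(\langle u_a,v\rangle)=Av,\qquad\sum_a\lambda_a|\psi_a(\langle u_a,v\rangle)|^2\le8\beta(A)^2.$$

For $\rho\in\Delta(N)$, let $A_\rho$ be the $N\times d$ matrix with rows $\sqrt{\rho_i}(u_i-u_1)$. The second lemma turns a hard family into an adaptive lower bound.

**Lemma 2.** *For every $\rho\in\Delta(N)$, we have $\beta(A_\rho)\le31\sqrt H$.*

We also use the following classical result.

**Theorem 1** (Kiefer and Wolfowitz, 1960)**.** *If $b_1,\dots,b_N$ span a space of dimension $r$, there is $\rho\in\Delta(N)$ with $\max_i\langle b_i,x\rangle^2\le r\sum_i\rho_i\langle b_i,x\rangle^2$ for all $x$.*

> **Algorithm 1: oblivious sampling for a stochastic kernel**
>
> 1. Take $\rho$ from Theorem 1 for the vectors $u_i-u_1$. Take $(\lambda,\psi)$ from Lemma 1 for $A_\rho$.
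> 2. In round $t$, on seeing $U^\omega$, pull arm $i$ with probability $\lambda_{(\omega,i)}/\pi_\omega$. The recommender records $X_t=\psi_{(\omega,i)}(y_t)$.
> 3. On stopping, let $\bar X$ be the average record and let $\hat\mu$ minimise $|A_\rho\hat\mu-\bar X|$. Recommend an arm maximising $\langle u_i,\hat\mu\rangle$.

**Theorem 2.** *For every fixed or stochastic kernel, every seed law and every $n$, Algorithm 1 satisfies*
$$\mathbb Er_n\le C\sqrt{\min\{d,N\}H/n}.$$
*In particular, $W\le C\min\{d,N\}H$.*

*Proof.* The vectors $u_i-u_1$ span a space of dimension $r\le\min\{d,N\}$. The vector $A_\rho\hat\mu$ is the orthogonal projection of $\bar X$ onto the range of $A_\rho$. Hence
$$r_n\le2\max_i|\langle u_i-u_1,\hat\mu-\mu\rangle|\le2\sqrt r\,|A_\rho(\hat\mu-\mu)|\le2\sqrt r\,|\bar X-A_\rho\mu|.$$
By Lemma 1, the $X_t$ are i.i.d. with mean $A_\rho\mu$ and second moment at most $8\beta(A_\rho)^2$. So $\mathbb Er_n\le2\beta(A_\rho)\sqrt{8r/n}$, and Lemma 2 completes the proof. ∎

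### 3.2 Low rank reward with fixed kernel

With a fixed kernel, every row $u_i$ can be observed directly. This gives a second estimator, whose variance is at most $d$ on every arm. We combine it with the estimator of Lemma 1.

For $T\in\mathbb R^{d\times d}$, put
$$\ell(T)=\mathbb E\max_i\langle u_i,Tg\rangle,\qquad\operatorname{rad}(T)=\max_i|T^\top u_i|.$$
We need two more adaptive lower bounds.

**Lemma 3.** *Every $T$ in the closure $\overline{\mathcal T_d}$ satisfies $\ell(T)^2\le6\operatorname{rad}(T)\sqrt H$.*

**Lemma 4.** *Every fixed kernel of rank $d\ge2$ satisfies $H\ge cd/\ln N$.*

Let $T_0$ maximise $|\det T|$ on $\overline{\mathcal T_d}$. Differentiating the determinant along the segment from $T_0$ to $T\in\mathcal T_d$ gives $\operatorname{tr}(T_0^{-1}T)\le d$. Replace $v$ by $T_0^{-1}v$ and $U$ by $UT_0$, which leaves the problem unchanged. In the new coordinates,
$$\beta(I)\le d,\qquad\text{and}\qquad B\in\overline{\mathcal T_d}\ \text{ whenever }\|B\|\le1.\tag{3}$$

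> **Algorithm 2: oblivious sampling for a fixed kernel**
>
> 1. Use the coordinates (3). Take $(\lambda,\psi)$ from Lemma 1 for $A=I$. Take $\rho$ from Theorem 1 for the vectors $u_i$, and set $\Gamma=(\sum_i\rho_iu_iu_i^\top)^{-1}$.
> 2. In odd rounds, pull $i\sim\lambda$ and record $X=\psi_i(y)$. In even rounds, pull $i\sim\rho$ and record $Y=\Gamma u_iy$.
> 3. On stopping, let $\hat\Sigma$ be the empirical covariance of the records $X$. Set $\hat B=\Gamma(\Gamma+\hat\Sigma)^{-1}$ and $\hat\mu=\hat B\bar X+(I-\hat B)\bar Y$. Recommend an arm maximising $\langle u_i,\hat\mu\rangle$.

**Theorem 3.** *Every fixed kernel satisfies*
$$W\le Cd^{4/3}H^{1/3}\qquad\text{and}\qquad W\le C\min\{d,\ln^2N\}\,H.$$

*Proof.* Use the first $m=\lfloor n/2\rfloor$ pairs of rounds. The records $X$ and $Y$ are independent, bounded, and have mean $\mu$. By Lemma 1 and (3), the covariance $\Sigma$ of $X$ has trace at most $8d^2$. Since $|y|\le1$, we have $\operatorname{Cov}(Y)\preceq\Gamma$. Theorem 1 gives $u_i^\top\Gamma u_i\le d$.

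Set $B=\Gamma(\Gamma+\Sigma)^{-1}$ and $Z=BX+(I-B)Y$. The covariance $Q$ of $Z$ satisfies
$$Q\preceq B\Sigma B^\top+(I-B)\Gamma(I-B)^\top=\Gamma-\Gamma(\Gamma+\Sigma)^{-1}\Gamma=\Sigma-\Sigma(\Gamma+\Sigma)^{-1}\Sigma.$$
So $Q\preceq\Gamma$ and $Q\preceq\Sigma$, which give
$$\operatorname{rad}(Q^{1/2})\le\sqrt d,\qquad\operatorname{tr}Q\le8d^2.\tag{4}$$

We have $\hat\mu-\bar Z=(\hat B-B)(\bar X-\bar Y)$, and $B$ is a Lipschitz function of $\Sigma\succeq0$. By Cauchy–Schwarz, $\mathbb E|\hat\mu-\bar Z|=O(1/m)$, with a constant that depends only on the kernel. Also
$$r_n\le\max_i\langle u_i,\hat\mu-\mu\rangle+\max_i\langle u_i,\mu-\hat\mu\rangle.$$
The central limit theorem therefore gives
$$\sqrt m\,\mathbb Er_n\le2\ell(Q^{1/2})+o(1).\tag{5}$$
The error term is uniform in $\mathcal D$. Indeed, $Z$ is uniformly bounded, so any sequence of seed laws has a subsequence along which $Q$ converges. Lindeberg's theorem applies along that subsequence, and bounded second moments give uniform integrability.

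Fix $k>0$ and put $\kappa^2=8d^2/k$. Split $Q=Q_1+Q_2$ spectrally, placing the eigenvalues above $\kappa^2$ in $Q_1$. By (4), $Q_1$ has rank at most $k$, so $\ell(Q_1^{1/2})\le\sqrt{dk}$. By (3), Lemma 3 applies to $Q_2^{1/2}/\kappa$ and gives $\ell(Q_2^{1/2})^2\le6\kappa\sqrt{dH}$. Since $\ell$ is subadditive,
$$\ell(Q^{1/2})^2\le C\Big(dk+d^{3/2}\sqrt{H/k}\Big).$$
Take $k=(dH)^{1/3}$, or let $k\downarrow0$ if $H=0$. With (5), this proves the first inequality.

By (4) we also have $\ell(Q^{1/2})\le\sqrt{2d\ln N}$, so $W\le Cd\ln N$. For $d\ge2$, Lemma 4 turns this into $W\le CH\ln^2N$. Theorem 2 gives $W\le CdH$ and covers the case $d=1$. ∎

### 3.3 Lower bound

The bounds in this section hold for all sufficiently large $n$. They therefore do not depend on the choice of upper and lower limits in the definitions of $W$ and $H$.

For stochastic kernels, the unknown location of the noise already costs a factor of $d$.

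**Theorem 4.** *For every $d\ge2$ there is a stochastic kernel with $N=d$ such that, for all large $n$,*
$$R_n^{\rm obl}\ge c\sqrt{d/n},\qquad R_n^{\rm ad}\le C/\sqrt n.$$

That example restricts the seeds by rows that rarely appear and have mean zero. In a fixed kernel, every row that restricts the seeds can also be pulled and can also be the best arm. A different construction is needed.

**Theorem 5.** *Let $q\ge2$ be a power of two, let $s\ge1$ be an integer, and put $d=q^2s+q^2+1$. There is a fixed kernel of rank $d$ with $\ln N\le Cqs\ln d$ such that, for all large $n$,*
$$R_n^{\rm obl}\ge c\sqrt{\frac{q^3s^2}n},\qquad R_n^{\rm ad}\le C\sqrt{\frac{qs(s+\ln^4d)}n}.$$

*Proof.* **The kernel.** By a *line* we mean one of the $q^2$ non-vertical lines of the plane $\mathbb F_q^2$. Each line has $q$ points, each point lies on $q$ lines, and two distinct lines share at most one point.

Write a seed as $v=(z_0,x,w)$, where
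$$z_0\in\mathbb R,\qquad x=(x_{p,r})_{p\in\mathbb F_q^2,\ r\in[s]},\qquad w\in\mathbb R^{q^2}.$$
Let $\mathsf S$ be a Hadamard matrix of order $q^2$, with columns indexed by lines. Define one noise variable $z_j$ for each line $j$ by
$$z=q^{-3/2}\mathsf S^\top w,\qquad\text{equivalently}\qquad w=q^{-1/2}\mathsf Sz.$$

We arrange the coordinates other than $z_0$ in overlapping *groups*. Each line $j$ gives a group $G_j=j\times[s]$ of $k=qs$ coordinates of $x$. In addition, split the coordinates of $w$ into $q$ groups of size $q$.

Put $\delta=d^{-2}$. For each group $G$, take a symmetric $\delta$-net $\mathcal N_G$ of the unit sphere of $\mathbb R^G$, with at most $2(3/\delta)^k$ points. Let $h_G(y)=\max_{e\in\mathcal N_G}\langle e,y\rangle$, so that $(1-\delta)|y|\le h_G(y)\le|y|$.

The *main arms* have rewards
$$\pm z_0+\langle e,v_G\rangle\qquad(G\text{ a group},\ e\in\mathcal N_G).$$
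The *probe arms* have rewards equal to $\gamma$ times one of the following: $z_0$, a coordinate of $w$, or
$$x_{p,r}+\chi_0\frac{z_0}{\sqrt q}+\sum_{i\ni p,\ i\ne j}\chi_iz_i.\tag{6}$$
There is one probe (6) for each line $j$, each $(p,r)\in G_j$, and each choice of signs $\chi$. We say that it *belongs to* $j$. It carries the noise of every line through $p$ except $j$.

The convex hull of the main arms contains a neighbourhood of the origin. Choose $\gamma>0$ so that it contains all probes. Then
$$P=\{v:\ |z_0|+h_G(v_G)\le1\text{ for all }G\},$$
and the best mean reward is $|\mathbb Ez_0|+\max_Gh_G(\mu_G)$. Counting arms gives $\ln N\le Ck\ln d$.

**The oblivious lower bound.** We use Assouad's method. Choose a line $j$ and signs $b\in\{\pm1\}^{G_j}$ uniformly at random. Let $x$ equal $\epsilon b$ on $G_j$ and zero elsewhere, where
$$\epsilon^2=\frac{qk}{128\pi^2n}.$$
In each round set $z_0=\xi_0$ and $z_j=\xi_1$, and set the noise variables of the other lines to zero. Here $\xi_0,\xi_1$ are fresh independent variables with density $\varphi(y)=4\cos^2(2\pi y)$ on $[-1/4,1/4]$. Each group of $w$ then has norm $|\xi_1|$, so the seed lies in $P$ for large $n$.

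Write $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Since $\int((\sqrt\varphi)')^2=4\pi^2$, shifting $\varphi$ by $\Delta$ gives $\mathrm{Hel}^2\le4\pi^2\Delta^2$. Adding independent noise cannot increase this quantity.

Fix an arm. For each coordinate of $b$, consider the squared Hellinger distance between its reward laws before and after flipping that coordinate. The sum of these distances is at most $16\pi^2\epsilon^2\iota$, where $\iota$ is as follows.

- For a main arm, $\iota$ is the squared norm of its coefficients on $G_j$.
- For a probe (6) at a point of $j$ that belongs to another line, $\iota=1$, because it carries the noise $\xi_1$.
- For a probe (6) that belongs to $j$, $\iota=q$.
- For all other probes, $\iota=0$.

A given point lies on $j$ with probability $1/q$, and a given line equals $j$ with probability $1/q^2$. So $\mathbb E_j\iota\le2/q$ for every arm.

Condition on the sequence of arms, which is independent of $j$, $b$ and the noise. Reveal $j$ to the recommender, and let $\bar b$ be the posterior mean of $b$. A uniform sign with likelihoods $p_\pm$ has a posterior mean with second moment
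$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\mathrm{Hel}^2(p_+,p_-).$$
Revealing the other signs can only increase this second moment, and $\mathrm{Hel}^2$ is subadditive over independent rounds. Therefore
$$\mathbb E|\bar b|^2\le16\pi^2\epsilon^2\cdot\frac{2n}q=\frac k4.$$

Every arm has coefficients of norm at most one on $G_j$. The recommended arm thus has expected mean reward at most $\epsilon\,\mathbb E|\bar b|\le\epsilon\sqrt k/2$. The best arm has mean at least $(1-\delta)\epsilon\sqrt k$. The regret is at least $\epsilon\sqrt k/4=c\sqrt{q^3s^2/n}$.

**The adaptive upper bound** is proved in Section 5.6. The algorithm first locates the noise, then estimates the value of every group, and finally explores one group through its own probes. It needs feedback only between these three stages. ∎

**Corollary 1.** *Consider kernels with rank at most $d$, at most $N$ arms, and $H>0$, where $d,N\ge2$.*

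1. *Over stochastic kernels, $\sup W/H=\Theta(\min\{d,N\})$.*
2. *Over fixed kernels, with $M=\min\{d,\ln^2N\}$,*
$$\frac{cM}{\ln^6(M+2)}\le\sup\frac WH\le CM.$$
*If $N$ is unrestricted, the lower bound improves to $cd/\ln^4d$.*
3. *For large $d$ and every $h\in[\sqrt d\ln^6d,\ d^2]$, some fixed kernel of rank at most $d$, with $N$ unrestricted, has $H\le Ch$ and $W\ge cd^{4/3}h^{1/3}$.*

*Proof.* The upper bounds are Theorems 2 and 3. For the first lower bound, apply Theorem 4 in dimension $\min\{d,N\}$.

For the second, Theorem 5 with $s=1$ gives the ratio $cq^2/\ln^4q$. Take $q$ of order $\sqrt M/\ln M$, with a small enough constant to meet both size restrictions. If $N$ is unrestricted, take $q$ of order $\sqrt d$. Bounded values of $M$ or $d$ are covered by $W\ge H$.

For the third, let $q$ be the least power of two that is at least $\max\{2,(d^2/h)^{1/3}\}$, and let $s=\lfloor(d-1)/q^2\rfloor-1$. Then $s$ is of order $d/q^2$ and $s\ge c\ln^4d$. Theorem 5 gives $H\le Cd^2/q^3\le Ch$ and $W\ge cd^2/q\ge cd^{4/3}h^{1/3}$. ∎

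## 4 Conclusion and future work

Hiding the rewards from the sampler multiplies the asymptotic simple regret by at most $O(\sqrt d)$ on every kernel. Stochastic kernels attain this factor with $d$ arms. Fixed kernels attain it up to logarithms, but only when $\ln N$ is at least of order $\sqrt d$, again up to logarithms. For fixed kernels, $W=O(d^{4/3}H^{1/3})$ gives the largest oblivious cost at each adaptive cost from $\sqrt d\ln^6d$ to $d^2$.

Three questions remain. The first is whether the logarithms in the second part of Corollary 1 are necessary. The second is the price at short horizons, which our asymptotic comparison does not determine. The third is computational: Lemma 1 proves that the design and estimator exist, but gives no efficient way to find them.

## 5 Supplementary material

### 5.1 Proof of Lemma 1

We use the lopsided minimax theorem (Aubin and Ekeland, 1984, Chapter 6). Let $\Psi(x,y)$ be real-valued on a product of convex sets, convex and lower semicontinuous in $x$, and concave in $y$. If $\Psi(\cdot,y_0)$ has compact sublevel sets for some $y_0$, then $\min_x\sup_y\Psi=\sup_y\inf_x\Psi$.

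Let $x=(\lambda,(\phi_a)_a)$, where $\lambda$ is a design with $\lambda_{(\omega,i)}\ge\pi_\omega/(2N)$ and $\phi_a\in\mathcal H_a$. Give this set the weak topology. Let $y=(f,\tau)$ range over all test pairs, and set
$$\Psi=\int_P\Big(f\sum_a\frac{|\phi_a|^2}{\lambda_a}+2\Big\langle\tau,\ Av-\sum_a\phi_a\Big\rangle\Big)dv.$$
This function is affine in $y$. It is convex and norm-continuous in $x$, hence weakly lower semicontinuous. For uniform $f$ and $\tau=0$, its sublevel sets are bounded, hence weakly compact.

By (1), its infimum over $\phi$ is $2\operatorname{tr}(AT)-\sum_a\lambda_aF_a$. Some permitted design puts mass at least $\pi_\omega/2$ on a maximiser of $F_{(\omega,i)}$ for every $\omega$, and then $\sum_a\lambda_aF_a\ge F/2$. Rescaling $\tau$ shows that $\operatorname{tr}(AT)\le\beta(A)\sqrt F$. Hence
$$\inf_x\Psi\le2\beta(A)\sqrt F-F/2\le2\beta(A)^2.$$
By the minimax theorem, one choice of $(\lambda,\phi)$ has $\Psi\le2\beta(A)^2$ for all test pairs. Varying $\tau$ and then $f$ shows that, almost everywhere on $P$,
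$$\sum_a\phi_a=Av,\qquad\sum_a|\phi_a|^2/\lambda_a\le2\beta(A)^2.\tag{7}$$

It remains to remove the exceptional set. Write $\phi_a(v)=\bar\phi_a(\langle u_a,v\rangle)$ with $\bar\phi_a$ bounded and Borel. Let $V$ be uniform on $P$, and define
$$\psi_a(y)=\frac2{\lambda_a}\,\mathbb E\,\bar\phi_a\Big(\frac{y+\langle u_a,V\rangle}2\Big).$$
For every $v\in P$, the point $(v+V)/2$ has a density on $P$ and mean $v/2$. So (7) holds at that point almost surely. Taking expectations gives the first claim, and Jensen's inequality gives the second. ∎

### 5.2 Proof of Lemma 2

Take $T\in\mathcal T_N$ with $\operatorname{tr}(A_\rho T)>0$, and its family $\mathcal D_\theta$. Let $e_i$ be the standard basis of $\mathbb R^N$. For $\rho_i>0$, put
$$\theta_i=e_i/\sqrt{\rho_i},\qquad Z_i=|\langle u_i-u_1,T\theta_i\rangle|.$$
Choose $z>0$ to maximise $z\sqrt{\rho(\{i:Z_i\ge z\})}$. Call the maximum $\kappa$ and the corresponding set $S$. Then
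$$\operatorname{tr}(A_\rho T)\le\sum_i\rho_iZ_i\le\int_0^\infty\min\{1,\kappa^2/x^2\}\,dx=2\kappa.$$

Fix an adaptive algorithm and set $\epsilon^2=\rho(S)/(32n)$. Let $\mathbb P_0$ and $\mathbb P_{i,\pm}$ be the laws of the interaction under $\mathcal D_0$ and $\mathcal D_{\pm\epsilon\theta_i}$. For large $n$, these seed laws are well defined and the ratios (2) lie in $[1/2,3/2]$.

Let $a_t$ be the row pulled in round $t$. Each $t_a$ has mean zero under $\mathcal D_0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. The chain rule therefore gives, for both signs,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,\pm})\le K_i:=\frac{\epsilon^2}{\rho_i}\sum_{t=1}^n\mathbb E_0\langle e_i,t_{a_t}(y_t)\rangle^2.$$
Since $\mathbb E_0F_{a_t}\le F\le1$, we have $\sum_{i\in S}\rho_iK_i\le n\epsilon^2=\rho(S)/32$. So some $i\in S$ has $K_i\le1/32$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_{i,+},\mathbb P_{i,-})\le1/4$.

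For any arm, its regrets under the two means $\pm\epsilon T\theta_i$ sum to
$$\epsilon\Big(\max_j\langle u_j,T\theta_i\rangle-\min_j\langle u_j,T\theta_i\rangle\Big)\ge\epsilon z.$$
One of the two expected regrets is therefore at least
$$\frac38\epsilon z=\frac{3\kappa}{8\sqrt{32n}}\ge\frac{\operatorname{tr}(A_\rho T)}{31\sqrt n}.$$
Let $n\to\infty$ and take the supremum over $T$. ∎

### 5.3 Proof of Lemma 3

By continuity, assume $T\in\mathcal T_d$. The case $\operatorname{rad}(T)=0$ is trivial. Fix $b>0$ and put $\epsilon=b/\sqrt n$. Draw $g$ conditioned on $|g|\le n^{1/4}$, and use the seed law $\mathcal D_{\epsilon g}$. For large $n$, this law is well defined and the ratios (2) are at least $1/2$.

Each likelihood factor (2) is positive and affine in $g$, hence log-concave. Under any adaptive sampler, the posterior of $g$ is therefore a standard Gaussian density times a log-concave function. Such a law has covariance at most $I$ (Brascamp and Lieb, 1976).

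Let $m_t$ and $\Sigma_t$ be the posterior mean and covariance, and write $\xi=t_{I_t}(y_t)$. Bayes' rule gives
$$m_t-m_{t-1}=\frac{\epsilon\,\Sigma_{t-1}\xi}{1+\epsilon\langle m_{t-1},\xi\rangle}.$$
The denominator is also the predictive density of $y_t$ relative to its law under $\mathcal D_0$, and it is at least $1/2$. Given the past and $I_t$, the increment thus has second moment at most $2\epsilon^2F_{I_t}\le2\epsilon^2$. Since $m_0=0$ and $(m_t)$ is a martingale, $\mathbb E|m_n|^2\le2b^2$.

The recommended arm has expected mean reward
$$\epsilon\,\mathbb E\langle T^\top u_{J_n},m_n\rangle\le\sqrt2\,\epsilon b\operatorname{rad}(T).$$
The best arm has expected mean reward $\epsilon(\ell(T)+o(1))$. Hence
$$\sqrt H\ge b\big(\ell(T)-\sqrt2\,b\operatorname{rad}(T)\big).$$
Optimising over $b$ gives $\sqrt H\ge\ell(T)^2/(4\sqrt2\operatorname{rad}(T))$. ∎

### 5.4 Proof of Lemma 4

Take $\rho$ from Theorem 1 for the vectors $u_i$. Choose coordinates with $\sum_i\rho_iu_iu_i^\top=I/d$, so that $|u_i|\le1$. For $x\perp u_1$ we have $|A_\rho x|^2=|x|^2/d$. So the singular values of $A_\rho$ sum to at least $(d-1)/\sqrt d$.

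Let $\varphi$ be the density of $N(0,\sigma^2I)$, where $\sigma^{-2}=8\ln(4N)$. Define
$$\zeta(v)=\min\Big\{1,\big(2-2\max_i|\langle u_i,v\rangle|\big)_+\Big\},\qquad f_0=\frac{\zeta^2\varphi}{\int\zeta^2\varphi}.$$
The function $\zeta$ is $2$-Lipschitz and vanishes outside $P$. A Gaussian union bound gives $\int\zeta^2\varphi\ge1/2$. For every unit vector $e$,
$$\int_{f_0>0}\frac{(\partial_ef_0)^2}{f_0}\le2\int\Big(2\partial_e\zeta-\frac{\zeta\langle e,v\rangle}{\sigma^2}\Big)^2\varphi\le64+\frac4{\sigma^2}\le C\ln N.$$

Let $f$ be the average of $f_0$ and the uniform density on $P$, and let $\tau=-\nabla f_0$. Integration by parts gives $T=I$.

Suppose $u_i\ne0$ and put $e=u_i/|u_i|$. Derivatives of $f_0$ in directions orthogonal to $e$ integrate to zero on almost every hyperplane orthogonal to $e$. So $t_i$ is parallel to $e$, and Jensen's inequality gives
$$F_i\le\int(\partial_ef_0)^2/f\le C\ln N.$$
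If $u_i=0$, then $F_i=0$.

It follows that $B/\sqrt{C\ln N}\in\mathcal T_N$ for every $B\in\mathbb R^{d\times N}$ with $\|B\|\le1$. Maximising $\operatorname{tr}(A_\rho B)$ gives $\beta(A_\rho)\ge(d-1)/\sqrt{Cd\ln N}$. Lemma 2 completes the proof. ∎

### 5.5 Proof of Theorem 4

With probability $1-1/d$, let $U_t=I$. Otherwise, let all rows of $U_t$ equal one uniformly random vector in $\{\pm1\}^d$. Then $P$ is the unit $\ell_1$ ball and the mean kernel is $(1-1/d)I$.

**Oblivious samplers.** Some arm $i$ is pulled at most $n/d$ times in expectation. Consider the two seed laws on $\{\pm e_i\}$ with means $\pm\epsilon e_i$, where $\epsilon^2=d/(12n)$. A round is informative only if $I_t=i$ or $U_t\ne I$. There are at most $2n/d$ such rounds in expectation, each with divergence at most $3\epsilon^2$. The total divergence is at most $1/2$, so the total variation distance is at most $1/2$. The two regrets of any arm sum to $(1-1/d)\epsilon$. Hence one expected regret is at least $\epsilon/8$.

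**An adaptive sampler.** We use $O(n)$ rounds with $U_t=I$. These occur among $O(n)$ rounds except with exponentially small probability, so rescaling $n$ will finish the proof.

First observe each coordinate $\lceil n/d\rceil$ times. Let its *weight* $\nu_i$ be its empirical second moment plus $1/d$. Since $\sum_i\mathbb Ev(i)^2\le1$, Hoeffding's inequality gives
$$\nu_i\ge\mathbb Ev(i)^2\ \text{ for all }i,\qquad\sum_i\nu_i\le3,$$
except with probability exponentially small in $n$. Stop if the second inequality fails. Below we condition on both.

Now run a weighted form of median elimination (Even-Dar et al., 2002), starting from $S_0=[d]$. Let $V_r$ be the total weight of $S_r$. Phase $r$ has three steps.

1. Observe each $i\in S_r$ afresh $\lceil n2^{r/2}\nu_i\rceil$ times. The error $\xi_i$ of its empirical mean has standard deviation at most $\epsilon_r=2^{-r/4}/\sqrt n$.
2. Sort $S_r$ by decreasing empirical mean. Let $E_r$ be the shortest initial segment of weight at least $V_r/2$.
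3. Make the last arm of $E_r$ a *finalist*, and estimate its mean again with the same number of fresh observations. The other arms of $E_r$ form $S_{r+1}$.

When $S_r$ is empty, recommend the finalist with the best new estimate. There are at most $d$ phases and $V_r\le3\cdot2^{-r}$, so the phases use $O(n+d^2)$ observations.

Let $i^*$ be the best arm of $S_r$. If $i^*\notin E_r$, then every $i\in E_r$ satisfies $\mu(i^*)-\mu(i)\le|\xi_{i^*}|+|\xi_i|$. Passing from $S_r$ to $E_r$ therefore lowers the best mean by at most
$$|\xi_{i^*}|+\frac2{V_r}\sum_{i\in S_r}\nu_i|\xi_i|,$$
which has expectation at most $3\epsilon_r$. The final comparison loses at most $2\sum_r\epsilon_r$ in expectation. The regret is at most $5\sum_r\epsilon_r\le C/\sqrt n$. ∎

### 5.6 Proof of the adaptive bound in Theorem 5

We again use $O(n)$ rounds and rescale at the end. Throughout, $n$ is large in terms of $d$ alone. A coordinate other than $z_0$ is denoted by $\alpha$.

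For $\alpha\in G$, a *reading of $\alpha$ through $G$* is the reward of a probe divided by $\gamma$. If $G=G_j$, we use the probe (6) for $\alpha$ that belongs to $j$, with fresh uniform signs. If $G$ is a group of $w$, we use the coordinate probe. A reading is bounded by $1/\gamma$ and has mean $\mu_\alpha$. Let $\sigma_{\alpha,G}^2$ be its second moment.

Every seed in $P$ has $z_0^2\le1$, $|v_G|^2\le2$ and $|z|^2=|w|^2/q\le2$. Each line $i\ne j$ meets $j$ at most once, so
$$\sum_{\alpha\in G_j}\sigma_{\alpha,G_j}^2\le\mathbb E\big[|v_{G_j}|^2+sz_0^2+s|z|^2\big]\le5s.\tag{8}$$
The same bound holds for the groups of $w$.

**Stage 1: locating the noise.** Estimate $\mathbb Ez_0$ from $n$ pulls of its probe. Take $\lceil n/d^2\rceil$ readings for each of the at most $d^2$ pairs $(\alpha,G)$. Let $\tilde\mu_G$ be the vector of empirical means obtained through $G$, and put $\mathcal E=\max_G|\tilde\mu_G-\mu_G|$. There are at most $d$ groups and $s\le d$, so (8) gives
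$$\mathbb E\,\mathcal E^2\le5d^4/n.\tag{9}$$

Let $\nu_{\alpha,G}$ be the empirical second moment plus $1/k$. Except with probability exponentially small in $n$,
$$\nu_{\alpha,G}\ge\sigma_{\alpha,G}^2,\qquad\sum_{\alpha\in G}\nu_{\alpha,G}\le7s\tag{10}$$
for all $\alpha$ and $G$. Stop if one of the sums exceeds $7s$. The failure of (10) contributes $o(n^{-1/2})$ to the regret, so we analyse the later stages on the event (10).

**Stage 2: estimating all norms.** The $q$ horizontal lines and the $q$ groups of $w$ partition the coordinates. In this stage, read each coordinate through its group in this partition, and write $\nu_\alpha$ for the corresponding weight. Then $\sum_\alpha\nu_\alpha\le14qs$. Set
$$L=\lceil\log_2k\rceil,\qquad K=\lceil100\ln d\rceil,\qquad\eta^2=\frac{K^2Lqs}n,\qquad\eta_l=2^{-l/2}\eta.$$

Perform $K$ independent repetitions of the following procedure. For each $\alpha$, draw an independent level $L_\alpha\in\{0,\dots,L\}$ with $\mathbb P(L_\alpha\ge l)=2^{-l}$. For each $l\le L_\alpha$, average $\lceil K\nu_\alpha/\eta_l^2\rceil$ fresh readings to obtain $\hat\mu_{\alpha,l}$. Put
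$$m_{\alpha,l}=(|\hat\mu_{\alpha,l}|-\eta_l)_+,\qquad Y_\alpha=m_{\alpha,0}^2+\sum_{l=1}^{L_\alpha}2^l\big(m_{\alpha,l}^2-m_{\alpha,l-1}^2\big).$$
With $S_G=\sum_{\alpha\in G}Y_\alpha$, the repetition estimates $|\mu_G|$ by $\sqrt{(S_G)_+}$ for every group $G$.

The levels determine the number of pulls in a repetition. Its mean is at most
$$14K(L+1)qs/\eta^2+2d\le30n/K.$$
If it would exceed $600n/K$, skip the repetition and report zero. This has probability at most $1/20$, and the whole stage uses at most $600n$ pulls.

For the analysis, generate the readings at all levels in advance. Since $\nu_\alpha\ge1/k$ and $\eta\to0$, Bernstein's inequality gives
$$\mathbb P\big(|\hat\mu_{\alpha,l}-\mu_\alpha|>\eta_l\big)\le2e^{-K/3}.$$
With probability at least $1-d^{-4}$, none of these events occurs in any repetition. Condition on such readings, so that only the levels remain random. Then
$$|\mu_\alpha|-2\eta_l\le m_{\alpha,l}\le|\mu_\alpha|,\qquad0\le\mu_\alpha^2-m_{\alpha,l}^2\le4\eta_l|\mu_\alpha|.$$

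The expectation of $Y_\alpha$ telescopes to $m_{\alpha,L}^2$. So the bias of $S_G$ as an estimate of $|\mu_G|^2$ is at most $4\eta_L\sqrt k\,|\mu_G|\le4\eta|\mu_G|$. The differences $D_l=m_{\alpha,l}^2-m_{\alpha,l-1}^2$ satisfy $|D_l|\le4\eta_{l-1}|\mu_\alpha|$, and hence
$$\operatorname{Var}Y_\alpha\le\sum_{l,l'=1}^L2^{\min\{l,l'\}}|D_l||D_{l'}|\le32\eta^2\mu_\alpha^2\sum_{l,l'=1}^L2^{-|l-l'|/2}\le192L\eta^2\mu_\alpha^2.$$
By independence of the levels,
$$\mathbb E\big(S_G-|\mu_G|^2\big)^2\le208L\eta^2|\mu_G|^2.$$

If $\mu_G=0$, then $S_G=0$. Otherwise $\big|\sqrt{(S_G)_+}-|\mu_G|\big|\le\big|S_G-|\mu_G|^2\big|/|\mu_G|$. A repetition therefore has error at most $30\sqrt L\,\eta$ on $G$ with probability at least
$$1-\frac{208}{900}-\frac1{20}>\frac23.$$
By Hoeffding's inequality, the median of the $K$ repetitions violates this bound with probability at most $e^{-K/18}$. Take a union bound over groups and remove the conditioning on the readings. With probability at least $1-2d^{-4}$, all medians have error at most $30\sqrt L\,\eta$.

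To control the exceptional event, clip the median for $G$ to the interval with centre $|\tilde\mu_G|$ and radius $R=d^4/\sqrt n$. Call the result $M_G$. Clipping increases the error by at most $(\mathcal E-R)_+$, and the error after clipping never exceeds $2R+(\mathcal E-R)_+$. By (9),
$$\mathbb E(\mathcal E-R)_+\le\frac{\mathbb E\,\mathcal E^2}{4R}\le\frac2{\sqrt n}.$$
Consequently,
$$\mathbb E\max_G\big|M_G-|\mu_G|\big|\le30\sqrt L\,\eta+\frac C{\sqrt n}\le C\sqrt{\frac{qs}n}\,\ln^2d.$$

We next correct for the finite nets. The function $\Delta_G(y)=|y|-h_G(y)$ is Lipschitz. Almost everywhere its gradient is $y/|y|-e$, where $e$ is the net point nearest to $y/|y|$. So it is $\delta$-Lipschitz. Set $\hat h_G=M_G-\Delta_G(\tilde\mu_G)$. Since $\delta\,\mathbb E\mathcal E\le3/\sqrt n$ by (9),
$$\mathbb E\max_G|\hat h_G-h_G(\mu_G)|\le C\sqrt{\frac{qs}n}\,\ln^2d.\tag{11}$$

**Stage 3: exploring one group.** Let $\hat G$ maximise $\hat h_G$. Read each $\alpha\in\hat G$ through $\hat G$ exactly $\lceil n\nu_{\alpha,\hat G}/(7s)\rceil$ times. By (10), this takes at most $n+k$ pulls, and each empirical mean has variance at most $7s/n$. The resulting vector $\hat\mu_{\hat G}$ satisfies
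$$\mathbb E|\hat\mu_{\hat G}-\mu_{\hat G}|^2\le\frac{7ks}n=\frac{7qs^2}n.\tag{12}$$

Recommend the main arm of $\hat G$ whose net point maximises $\langle e,\hat\mu_{\hat G}\rangle$ and whose sign agrees with the estimate of $\mathbb Ez_0$. Choosing the sign, the group and the net point each loses at most twice the corresponding estimation error. By (11) and (12),
$$\mathbb Er_n\le\frac2{\sqrt n}+C\sqrt{\frac{qs}n}\,\ln^2d+2\sqrt{\frac{7qs^2}n}+o(n^{-1/2})\le C\sqrt{\frac{qs(s+\ln^4d)}n},$$
uniformly over all seed laws on $P$. ∎
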